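# The Exact Generic Uniqueness Bound for the Polyadic Decomposition of Third-Order Tensors with a Known Factor Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a polyadic decomposition (PD) of an $I\times J\times K$ tensor into $R$ terms in which the third factor matrix is known. For generic complex factor matrices and $2\le I\le J$, we determine exactly when the PD is unique. If $J<R$, there is one solution when $R(I+J-1)<IJK$, there are finitely many but at least two when equality holds, and there are infinitely many otherwise. If $J\ge R$, the sufficient condition $R\le (K-1)I+1$ of Sørensen and De Lathauwer is also necessary. There are no exceptional formats. For $n\times n\times n$ tensors, their bound $R\le 2n-2$ is replaced by $R<n^3/(2n-1)$. We deduce that, when all three dimensions are at least two, generic uniqueness of one factor matrix implies generic uniqueness of the whole canonical polyadic decomposition. We also give a generic bound for a PD with partial Hermitian symmetry and a known factor matrix. The main proof places the columns of the known factor on an elliptic curve.

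**Key words.** tensor, polyadic decomposition, known factor matrix, generic uniqueness, elliptic curve

**AMS subject classifications.** 15A69, 15A23, 14N07, 14H60

## 1. Introduction.

The rank-1 terms of a tensor decomposition can be interpreted only if the data determine them. Often one of the three factor matrices is available beforehand. In tensor-based wireless communication, for instance, it is a code matrix [17]. The same situation occurs in uniqueness proofs for the canonical polyadic decomposition (CPD) that identify one factor matrix first [8] and the other two afterwards [9]. How many terms can be identified once a factor matrix is known?

Sørensen and De Lathauwer [18, Theorem 4.8] gave a constructive sufficient condition, together with a generic bound that is, to our knowledge, the best one stated for this problem. For $n\times n\times n$ tensors it reads $R\le 2n-2$.

Every uniqueness theorem for the overall CPD also applies when a factor is known. Kruskal's theorem [13], its generalization by Lovitz and Petrov [15], and the flattening criterion of Kothari, Moitra, and Wein [12] allow a number of terms linear in $n$. The generic results of algebraic geometry [19, 6, 4, 7] reach about $n^2/3$; see also [10]. No result on overall generic uniqueness can exceed the parameter count $IJK/(I+J+K-2)$.

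With a known factor, the parameter count is the larger number $IJK/(I+J-1)$. The closest approach to it that we know follows from the general theorem of Blomenhofer and Casarotti [3, Theorem 3.4]. Applied to the spaces $T_r$ of subsection 4.1, it gives generically finitely many solutions for $R\le IJK/(I+J-1)-(I+J-1)$. This statement does not include uniqueness, and it leaves about $I+J$ values of $R$ open.

In this paper we settle the generic problem over $\mathbb C$. Theorem 4.9 shows that, for $2\le I\le J$, the PD with known third factor matrix is generically unique **if and only if**

$$
\begin{cases}
R\le (K-1)I+1 & \text{when } J\ge R,\\
R(I+J-1)<IJK & \text{when } J<R.
\end{cases}
\tag{1.1}
$$

Sufficiency of the first line is due to [18]. The new content is the second line, including the failure of uniqueness when $R(I+J-1)=IJK$. No computer verification is used. Our results are generic: we do not extend the deterministic conditions or the algorithms of [18].

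Sections 2 and 3 recall the definitions and the earlier bounds. Section 4 proves (1.1). Section 5 gives consequences for the overall CPD and for partial Hermitian symmetry, and section 6 concludes.

### 1.1. Notation.

We work over $\mathbb C$ unless stated otherwise. The $r$th column of a matrix $A$ is $a_r$, and $\varepsilon_i$ is the $i$th unit vector. The symbol $\otimes$ denotes the tensor product. Orthogonality refers to the bilinear form $u^Tw$.

A property holds *generically*, or at a *general* point, if it holds outside a proper algebraic subset. It then holds with probability one under any absolutely continuous distribution. The uniqueness properties below define constructible sets, so each of them either holds generically or fails generically.

Throughout, we put

$$
\chi=IJK-R(I+J-1),\qquad e=IK-R,\qquad f=JK-R,
$$

so that

$$
Je=R(I-1)+\chi,\qquad If=R(J-1)+\chi. \tag{1.2}
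$$

## 2. Canonical polyadic decomposition (CPD).

A PD of $\mathcal X\in\mathbb C^{I\times J\times K}$ is an expression

$$
\mathcal X=\sum_{r=1}^R a_r\otimes b_r\otimes c_r, \tag{2.1}
$$

with factor matrices $A\in\mathbb C^{I\times R}$, $B\in\mathbb C^{J\times R}$, and $C\in\mathbb C^{K\times R}$. It is a CPD if $R$ is as small as possible.

We call the *factor matrix $C$ unique* if every triple with $R$ columns that represents $\mathcal X$ has the same third factor, up to permutation and nonzero scaling of its columns. We call the *CPD unique* if every such triple gives the same rank-1 terms, up to order. The following generic bound extends a result of Strassen [19].

**Theorem 2.1** (see [4, Corollary 6.2]). *If $I,J,K\ge4$ and*

$$
R\le \frac{IJK}{I+J+K-2}-\max(I,J,K),
$$

*then the CPD (2.1) is generically unique.*

For $IJK\le 15000$, the range $R<IJK/(I+J+K-2)$ was settled by computer in [7]. It contains exceptions, such as $4\times4\times4$ with $R=6$.

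## 3. PD with known factor matrix.

Suppose that $\mathcal X$ and $C$ in (2.1) are given. A *solution* is a tuple $(M_1,\dots,M_R)$ of $I\times J$ matrices of rank at most one such that $\mathcal X=\sum_r M_r\otimes c_r$. The *PD with $C$ known is unique* if $(a_rb_r^T)_{r=1}^R$ is the only solution. When the columns are nonzero, this means that $A$ and $B$ are determined up to reciprocal column scaling, as in [18].

If $C$ has full column rank, the $M_r$ are determined by linear equations, so the PD is unique. If $\min(I,J)=1$, the whole problem is linear and full column rank is also necessary. We therefore assume $I,J\ge2$. The bound that we improve is the following.

**Theorem 3.1** (see [18, Theorem 4.8]). *Let $I\le J$. The PD with $C$ known is generically unique if*

$$
\begin{cases}
R\le (K-1)I+1 & \text{when } J\ge R,\\[2pt]
R\le\min\Big(J+\min(K,R),\ \dfrac{J(I-1)+I(K-1)+1}{I}\Big) & \text{when } J<R.
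\end{cases}
$$

## 4. Exact generic uniqueness result for PD with a known factor matrix.

Subsection 4.1 reduces generic uniqueness to the existence of one example with certain rank properties. Subsection 4.2 produces that example. Subsection 4.3 treats the case $\chi=0$, and subsection 4.4 contains the main theorem.

### 4.1. Reduction to one example.

**Lemma 4.1.** *If $R>(K-1)I+1$ and all columns of $A,B,C$ are nonzero, then there are infinitely many solutions.*

*Proof.* The $R-1$ vectors $a_s\otimes c_s$, $s\ge2$, are dependent modulo $\mathbb C^I\otimes c_1$. Write $\sum_{s\ge2}\lambda_sa_s\otimes c_s=u\otimes c_1$ with $\lambda\ne0$. For $t\in\mathbb C$, replace $a_1$ by $a_1+tu$ and $b_s$ by $b_s-t\lambda_sb_1$ for $s\ge2$. This preserves $\mathcal X$, and distinct $t$ give distinct solutions. ∎

**Lemma 4.2.** *Generic uniqueness of the PD with $C$ known is preserved when $I$ or $J$ is increased.*

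*Proof.* Uniqueness forces the vectors $a_r\otimes c_r$ to be independent, since a relation with coefficients $\lambda_r$ would allow us to replace $b_r$ by $b_r+\lambda_rv$ for any $v$. Now append a row to $B$. The original subtensor determines the $a_r$ up to scale. The independence of the $a_r\otimes c_r$ then determines the enlarged $B$. The argument for $I$ is symmetric. ∎

For fixed $C$, the differential of the map $\Phi_C:(A,B)\mapsto\mathcal X$ has image

$$
T=T(A,B,C)=\sum_{r=1}^RT_r,\qquad T_r=(\mathbb C^I\otimes b_r+a_r\otimes\mathbb C^J)\otimes c_r .
$$

We identify a linear functional on tensors with a linear map $F:\mathbb C^K\to\mathbb C^{I\times J}$, through $a\otimes b\otimes c\mapsto a^TF(c)b$. The annihilator of $T$ is then

$$
H=\{F:\ a_r^TF(c_r)=0\ \text{ and }\ F(c_r)b_r=0\ \text{ for all } r\}. \tag{4.1}
$$

Suppose that all columns are nonzero. Then $\dim T_r=I+J-1$. Hence $\dim H\ge\chi$, with equality exactly when the sum of the $T_r$ is direct.

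The next proposition adapts the tangency criteria of [6, Proposition 2.4] and [7, Theorem 2.7] to a known factor.

**Proposition 4.3.** *Suppose that some triple $(A,B,C)$ with nonzero columns satisfies the following conditions:*

1. *the vectors $a_r\otimes c_r$ are independent;*
2. *$\dim H=\chi$;*
3. *some $F\in H$ has $\operatorname{rank}F(c_r)=I-1$ for all $r$.*

*Then the PD with $C$ known is generically unique.*

*Proof.* The first two conditions are open, and the spaces $H$ form a vector bundle where they hold. Every $F\in H$ has $\operatorname{rank}F(c_r)\le I-1$, so the third condition is open there too. Thus all three conditions hold generically.

Fix a general $C$, and let $Z$ be the closure of the image of $\Phi_C$. For general $(A,B)$, generic smoothness shows that the Zariski tangent space of $Z$ at $\mathcal X$ is $T(A,B,C)$. If $\Phi_C(\hat A,\hat B)=\mathcal X$, it follows that $T(\hat A,\hat B,C)\subseteq T(A,B,C)$. In particular, $\hat a_r^TF(c_r)=0$ for all $F\in H$. By condition 3, $\hat a_r=\lambda_ra_r$ for some $\lambda_r$. Condition 1 then gives $\lambda_r\hat b_r=b_r$. Hence $\hat a_r\hat b_r^T=a_rb_r^T$. ∎

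### 4.2. The known factor matrix lies on an elliptic curve.

In this subsection we assume

$$
2\le I\le J<R,\qquad e\ge I,\qquad f\ge J,\qquad \frac Re+\frac Rf<K\le\frac RI+\frac RJ. \tag{4.2}
$$

The examples in [18] use Vandermonde matrices, whose columns lie on a rational curve. A Vandermonde $C$ does not always attain (1.1), as Remark 4.10 shows. We use a smooth projective curve $\Gamma$ of genus one instead.

For a vector bundle $\mathcal E$ on $\Gamma$, write $\mathcal E^\vee$ for its dual and $h^0(\mathcal E)=\dim H^0(\mathcal E)$. Its *slope* is its degree divided by its rank. It is *semistable* if no nonzero subsheaf has larger slope. We use the following standard facts [2, 14, 20].

* Riemann–Roch and Serre duality give $h^0(\mathcal E)=\deg\mathcal E+h^0(\mathcal E^\vee)$.
* Semistability is open in families. It is preserved by duality and by tensoring with a line bundle. Trivial bundles are semistable.
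* Let $\mathcal E,\mathcal E'$ be semistable with $\operatorname{Hom}(\mathcal E,\mathcal E')\ne0$. Then the slope of $\mathcal E$ is at most that of $\mathcal E'$. If the slopes agree, the two bundles have a common stable Jordan–Hölder factor.
* Semistable bundles of every positive rank and every degree exist on $\Gamma$. Those of slope greater than one are globally generated.

Let $L=\mathcal O(D_0)$, with $D_0$ an effective divisor of degree $K$, and let $\Gamma^\circ$ be the complement of its support. The space $H^0(L)$ of rational functions with poles bounded by $D_0$ has dimension $K$. A basis of it defines a map $c:\Gamma^\circ\to\mathbb C^K\setminus\{0\}$. The values of $c$ on any infinite set span $\mathbb C^K$. We take

$$
c_r=c(x_r),\qquad x=(x_1,\dots,x_R),
$$

with distinct points $x_r\in\Gamma^\circ$.

A linear map $F:\mathbb C^K\to\mathbb C^{I\times J}$ is now the same thing as a matrix with entries in $H^0(L)$, and we write $F(y)$ for $F(c(y))$. Fix a nowhere vanishing holomorphic differential $dt$ on $\Gamma$. We put $F'=dF/dt$. The residue of a function $\omega$ means the residue of $\omega\,dt$.

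Let $A$ have nonzero columns. Let $\mathcal M_A$ be the sheaf of $\mathbb C^I$-valued functions that are regular except for at most simple poles at the $x_r$, with residue at $x_r$ proportional to $a_r$. This is a bundle of rank $I$ and degree $R$. The bundle

$$
\mathcal N_A=\mathcal M_A^\vee\otimes L=\{\varphi\in L^{\oplus I}:\ a_r^T\varphi(x_r)=0\text{ for all } r\}
$$

has rank $I$ and degree $e$. Define $\mathcal M_B$ and $\mathcal N_B$ in the same way. They have rank $J$ and degrees $R$ and $f$.

**Lemma 4.4.** *Assume (4.2). One can choose $L$ so that the following hold for general $(x,A,B)$.*

(a) *$\mathcal N_A$ and $\mathcal N_B$ are semistable.*

(b) *If $G\in H$ and $a_r^TG'(x_r)b_r=0$ for all $r$, then $G=0$.*

(c) *For general $y\in\Gamma^\circ$, the vectors $a_r\otimes c_r$ are independent modulo $\mathbb C^I\otimes c(y)$, and the vectors $b_r\otimes c_r$ are independent modulo $\mathbb C^J\otimes c(y)$.*

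(d) *$L^{\otimes I}\not\cong\mathcal O(2x_1+\dots+2x_R)$.*

*Proof.* (a) Take a semistable bundle $\mathcal E$ of rank $I$ and degree $R>I$. It is globally generated. By the Bertini–Kleiman transversality theorem [11], $I$ general sections give a map $\mathcal O^{\oplus I}\to\mathcal E$ whose determinant has only simple zeros. There are $R$ zeros $x_r$, and the map has a one-dimensional kernel $\mathbb Ca_r$ at each of them. Hence $\mathcal E\cong\mathcal M_A$ for these data. By openness, $\mathcal M_A$ is semistable for general $(x,A)$. The same argument applies to $\mathcal M_B$. This proves (a) for every $L$.

(b) We first choose $L$ so that $\operatorname{Hom}(\mathcal M_B,\mathcal N_A)=0$ for general $(x,A,B)$. By semicontinuity, one example suffices. Fix data for which $\mathcal M_A$ and $\mathcal M_B$ are semistable. These two bundles do not depend on $L$. By (4.2), the slopes of $\mathcal M_B$ and $\mathcal N_A$ satisfy $R/J\ge K-R/I$.

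If this inequality is strict, every $L$ works. If it is an equality, a nonzero homomorphism requires $\mathcal F\cong\mathcal F'\otimes L$ for stable factors $\mathcal F$ of $\mathcal M_B$ and $\mathcal F'$ of $\mathcal M_A^\vee$. Taking determinants shows that this happens for only finitely many $L$. We choose $L$ outside this finite set.

Now let $G$ be as in (b), and let $t$ be a local coordinate centered at $x_r$ with differential $dt$. A local section of $\mathcal M_B$ has the form $\lambda b_r/t+w(t)$ with $w$ regular. Its image under $G$ is regular, with value $\lambda G'(x_r)b_r+G(x_r)w(0)$ at $x_r$. This value is orthogonal to $a_r$. Thus $G$ maps $\mathcal M_B$ into $\mathcal N_A$, and so $G=0$.

(c) Fix $y$. The vectors $a\otimes c(z)$, with $a\in\mathbb C^I$ and $z\in\Gamma^\circ$, span the quotient by $\mathbb C^I\otimes c(y)$. This quotient has dimension $I(K-1)\ge R$, because $e\ge I$. Hence some $R$ of these vectors are independent in it. Independence is an open condition on $(x,A,y)$. For $B$, use $f\ge J$.

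(d) The class of $2x_1+\dots+2x_R$ is not constant as $x_1$ varies. ∎

**Lemma 4.5.** *Let $y_1,\dots,y_m\in\Gamma^\circ$ be distinct, and let the matrices $Z_j$ satisfy $\sum_jZ_j\otimes c(y_j)=0$. Then there is a rational matrix function $\Omega$ that vanishes on the divisor $D_0$, is regular away from the $y_j$, and has at most a simple pole at $y_j$ with residue $Z_j$.*

*Proof.* We argue entry by entry. Consider the exact sequence

$$
0\to\mathcal O(-D_0)\to\mathcal O\Big(\sum_j y_j-D_0\Big)\to\bigoplus_j\mathbb C_{y_j}\to0
$$

given by taking residues. Under Serre duality $H^1(\mathcal O(-D_0))\cong H^0(L)^\vee$, its connecting map sends $(\lambda_j)$ to $\sum_j\lambda_jc(y_j)$, up to a nonzero constant. The prescribed residues lie in its kernel. ∎

The next proposition is the central step. It differentiates a general element of $H$ with respect to the data. That device is familiar from the theory of weak defectivity [5] and from Schofield's treatment of general homomorphisms [16].

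**Proposition 4.6.** *Assume (4.2), and choose $L$ as in Lemma 4.4. Suppose that $H\ne0$ for general $(x,A,B)$. Then, for general $(x,A,B)$, we have $\dim H=\chi$, and some $F\in H$ has $\operatorname{rank}F(x_r)=I-1$ for all $r$.*

*Proof.* Let $\mathcal P$ be a dense open set of data $(x,A,B)$ on which Lemma 4.4 holds and $\dim H$ is constant. We may take $\mathcal P$ invariant under permutations of the index $r$. The spaces $H$ form a vector bundle $\mathcal H\to\mathcal P$, whose total space is smooth and irreducible. Fix a general point $(x,A,B,F)$ of $\mathcal H$.

Let $\rho$ be the largest rank of $F(y)$ for $y\in\Gamma^\circ$. Call $y\in\Gamma^\circ$ *regular* if $F(y)$ has rank $\rho$. By generality, $\rho$ is also the largest such rank on all of $\mathcal H$. Let $\mathcal K_A\subseteq\mathcal O^{\oplus I}$ and $\mathcal K_B\subseteq\mathcal O^{\oplus J}$ be the kernels of the sheaf maps $F^T$ and $F$. They are subbundles of ranks $I-\rho$ and $J-\rho$. Their fibers at $y$ lie in the left and right kernels of $F(y)$, with equality when $y$ is regular. Our aim is to show that $\rho=I$.

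*Step 1: the rank drops by exactly one at each $x_r$.* Put $\gamma_r=a_r^TF'(x_r)b_r$. By Lemma 4.4(b), the functions $\gamma_r$ do not all vanish identically on $\mathcal H$. By symmetry none of them does. So $\gamma_r\ne0$ for all $r$ at our general point.

If $u(t)$ is a local section of $\mathcal K_A$, differentiate $u(t)^TF(t)=0$ at $x_r$ and multiply by $b_r$. Together with the symmetric computation, this gives

$$
u^TF'(x_r)b_r=0\quad(u\in\mathcal K_A(x_r)),\qquad a_r^TF'(x_r)v=0\quad(v\in\mathcal K_B(x_r)). \tag{4.3}
$$

Hence $a_r\notin\mathcal K_A(x_r)$ and $b_r\notin\mathcal K_B(x_r)$. Therefore $\operatorname{rank}F(x_r)=\rho-k$ with $k\ge1$. By symmetry, $k$ does not depend on $r$.

A nonzero $\rho\times\rho$ minor of $F$ is a section of $L^{\otimes\rho}$ that vanishes to order at least $k$ at every $x_r$. Using (4.2), we get

$$
kR\le\rho K\le IK\le R(1+I/J)\le2R.
$$

If $k\ge2$, then $\rho=I$ and the minor has divisor $2\sum_rx_r$, contrary to Lemma 4.4(d). Thus $k=1$, and

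$$
\ker F(x_r)^T=\mathbb Ca_r\oplus\mathcal K_A(x_r),\qquad \ker F(x_r)=\mathbb Cb_r\oplus\mathcal K_B(x_r). \tag{4.4}
$$

*Step 2: differentiation.* Let $y$ be regular, and let $u\in\mathcal K_A(y)$ and $v\in\mathcal K_B(y)$. We allow $u=0$. The rank of $F(y)$ is constant near our point of $\mathcal H$, so $v$ extends to a kernel vector along any arc through that point. Consequently, every tangent vector $(\dot x,\dot A,\dot B,\dot F)$ of $\mathcal H$ at that point satisfies

$$
u^T\dot F(y)v=0. \tag{4.5}
$$

In particular, (4.5) holds for all $\dot F\in H$. So $u\otimes v\otimes c(y)\in T$, and there are vectors $\alpha_r,\beta_r$ with

$$
u\otimes v\otimes c(y)+\sum_r(\alpha_r\otimes b_r+a_r\otimes\beta_r)\otimes c_r=0. \tag{4.6}
$$

Consider any relation of this form. Every $(\dot x,\dot A,\dot B)$ lifts to a tangent vector of $\mathcal H$, and differentiating (4.1) gives

$$
\begin{aligned}
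a_r^T\dot F(x_r)&=-\dot a_r^TF(x_r)-\dot x_r\,a_r^TF'(x_r),\\
\dot F(x_r)b_r&=-F(x_r)\dot b_r-\dot x_r\,F'(x_r)b_r .
\end{aligned}
$$

Apply $\dot F$ to (4.6) and use (4.5). We obtain

$$
\sum_r\Big[\alpha_r^TF(x_r)\dot b_r+\dot a_r^TF(x_r)\beta_r+\dot x_r\big(\alpha_r^TF'(x_r)b_r+a_r^TF'(x_r)\beta_r\big)\Big]=0.
$$

Since $\dot x,\dot A,\dot B$ are arbitrary, each of their coefficients vanishes. By (4.4), it follows that $\alpha_r\in\lambda_ra_r+\mathcal K_A(x_r)$ and $\beta_r\in\mu_rb_r+\mathcal K_B(x_r)$ for some scalars $\lambda_r,\mu_r$. By (4.3), the coefficient of $\dot x_r$ is $(\lambda_r+\mu_r)\gamma_r$, so $\lambda_r+\mu_r=0$. Without changing any summand of (4.6), we may therefore assume

$$
\alpha_r\in\mathcal K_A(x_r),\qquad\beta_r\in\mathcal K_B(x_r). \tag{4.7}
$$

Suppose that $\rho=I$. Then $\mathcal K_A=0$. Any relation among the spaces $T_r$ has the form (4.6) with $u=0$. By (4.7) we can take all $\alpha_r=0$, and then all $\beta_r=0$ by Lemma 4.4(c). So the sum of the $T_r$ is direct and $\dim H=\chi$. Step 1 gives $\operatorname{rank}F(x_r)=I-1$, and the proposition holds.

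From now on we assume $\rho<I$ and derive a contradiction. Both $\mathcal K_A$ and $\mathcal K_B$ are then nonzero.

*Step 3: the vectors $\alpha_r,\beta_r$ lie in constant kernels.* Put

$$
U=\{w\in\mathbb C^I:\ w^TF\equiv0\},\qquad V=\{w\in\mathbb C^J:\ Fw\equiv0\}.
$$

We claim that (4.6) and (4.7) imply

$$
\alpha_r\in U,\qquad\beta_r\in V\qquad\text{for all } r. \tag{4.8}
$$

Apply Lemma 4.5 to (4.6). It gives a $J\times I$ matrix function $\Omega$ with residue $vu^T$ at $y$ and residue $Z_r=b_r\alpha_r^T+\beta_ra_r^T$ at $x_r$. Each residue is annihilated on both sides by the value of $F$ at that point. The zeros of $\Omega$ on $D_0$ cancel the poles of $F$. Thus $F\Omega$ and $\Omega F$ have no poles, and so they are constant matrices.

Let $G=F\Omega F$. The expressions $G=(F\Omega)F=F(\Omega F)$ show that $G\in H$. Both $a_r^TF$ and $Fb_r$ vanish at $x_r$. Expanding $(a_r^TF)\,\Omega\,(Fb_r)$ there gives

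$$
a_r^TG'(x_r)b_r=a_r^TF'(x_r)Z_rF'(x_r)b_r=\gamma_r\big(\alpha_r^TF'(x_r)b_r+a_r^TF'(x_r)\beta_r\big)=0,
$$

by (4.3) and (4.7). Lemma 4.4(b) yields $G=0$.

Hence the rows of the constant matrix $F\Omega$ lie in $U$. If $w\in\mathbb C^I$ is orthogonal to $U$, then $F\Omega w=0$, so $\Omega w$ is a rational section of $\mathcal K_B$. Its residue $(\alpha_r^Tw)b_r+(a_r^Tw)\beta_r$ at $x_r$ therefore lies in $\mathcal K_B(x_r)$. That fiber contains $\beta_r$ but not $b_r$, so $\alpha_r^Tw=0$. This proves $\alpha_r\in U$. The transposed argument, applied to $\Omega F$, proves $\beta_r\in V$.

*Step 4: a lower bound on two intersections.* Define

$$
\begin{aligned}
S_A&=\operatorname{span}\{a_r\otimes c_r\}, & Y_A&=S_A\cap(U\otimes\mathbb C^K),\\
S_B&=\operatorname{span}\{b_r\otimes c_r\}, & Y_B&=S_B\cap(V\otimes\mathbb C^K).
\end{aligned}
$$

Take $v\ne0$ in (4.6), and contract the second factor with a functional that is nonzero on $v$. By (4.8),

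$$
\mathcal K_A(y)\otimes c(y)\subseteq S_A+U\otimes\mathbb C^K\qquad\text{for every regular } y. \tag{4.9}
$$

Since $\mathcal K_A\ne0$, Lemma 4.4(c) forces $U\ne0$. In the same way, $V\ne0$.

We have $U\subseteq\mathcal K_A(y)$ and $V\subseteq\mathcal K_B(y)$, and the vectors $c(y)$ with $y$ regular span $\mathbb C^K$. With the tensor factors placed in their natural order, (4.6) and (4.8) therefore give

$$
U\otimes V\otimes\mathbb C^K\subseteq U\otimes S_B+S_A\otimes V.
$$

Write an element $z$ of the left side as $z_1+z_2$ accordingly. Then $z_1=z-z_2$ lies in $\mathbb C^I\otimes V\otimes\mathbb C^K$, so $z_1\in U\otimes Y_B$. Similarly, $z_2\in Y_A\otimes V$. Comparing dimensions, we find

$$
K\le\frac{\dim Y_A}{\dim U}+\frac{\dim Y_B}{\dim V}. \tag{4.10}
$$

*Step 5: an upper bound from semistability.* Put $m=\dim U$, so that $m\le I-\rho$. Identify the dual of $\mathbb C^I\otimes\mathbb C^K$ with $H^0(L)^{\oplus I}$, and let $\Sigma$ be the annihilator of $S_A+U\otimes\mathbb C^K$. Then $\Sigma\subseteq H^0(\mathcal N_A)$. Since $\dim S_A=R$,

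$$
\dim\Sigma=e-mK+\dim Y_A. \tag{4.11}
$$

Let $\mathcal G\subseteq\mathcal N_A$ be the subsheaf generated by $\Sigma$, and put $g=\deg\mathcal G$. Let $\mathcal S\subseteq L^{\oplus I}$ be the subbundle orthogonal to $\mathcal K_A$. It has rank $\rho$ and degree at most $\rho K$. By (4.9), $\mathcal G\subseteq\mathcal S$. The columns of $F$ belong to $\Sigma$, so $\mathcal G$ also has rank $\rho$.

Since $a_r\notin\mathcal K_A(x_r)$, the functional $a_r^T$ is nonzero on the fiber $\mathcal S(x_r)$. Hence $\mathcal S\cap\mathcal N_A$ has degree $\deg\mathcal S-R$. It contains $\mathcal G$ as a subsheaf of the same rank, so

$$
g\le\rho K-R. \tag{4.12}
$$

Put $s=h^0(\mathcal G^\vee)$. A basis of $H^0(\mathcal G^\vee)$ defines a map $\mathcal G\to\mathcal O^{\oplus s}$. Its composition with the surjection $\Sigma\otimes\mathcal O\to\mathcal G$ is a constant matrix with independent rows. So the map is onto, and its kernel is a subsheaf of $\mathcal N_A$ of rank $\rho-s$ and degree $g$. Semistability gives $g\le(\rho-s)e/I$, which also holds if the kernel is zero. Thus $s\le\rho-gI/e$. By Riemann–Roch, (4.12), and $e\ge I$,

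$$
\dim\Sigma\le g+s\le\rho+(\rho K-R)\Big(1-\frac Ie\Big)=e-(I-\rho)\Big(K-\frac Re\Big).
$$

Since $I-\rho\ge m$ and $K>R/e$, the right side is at most $e-mK+mR/e$. Comparison with (4.11) gives

$$
\frac{\dim Y_A}{\dim U}\le\frac Re .
$$

The same argument for $F^T$ and $\mathcal N_B$, using $f\ge J$, gives $\dim Y_B/\dim V\le R/f$. Now (4.10) yields $K\le R/e+R/f$, which contradicts (4.2). ∎

### 4.3. The number of unknowns equals the number of equations.

**Lemma 4.7.** *If $2\le I\le J<R$ and $\chi=0$, then generically $T=\mathbb C^{I\times J\times K}$.*

*Proof.* One example suffices. Suppose first that $R=mI$ for an integer $m$. We use a splitting of the kind found in [19, 1]. Divide the indices into $I$ groups of size $m$, put $a_r=\varepsilon_i$ on the $i$th group, and take $B,C$ general. The equation $\chi=0$ reads $R-m=J(K-m)$.

Let $W_i$ be the $m$-dimensional span of the $c_r$ in the $i$th group. The space $T$ contains $\varepsilon_i\otimes\mathbb C^J\otimes W_i$. It also contains $\varepsilon_i\otimes b_s\otimes c_s$ for the other $R-m$ indices $s$, and these general vectors $b_s\otimes c_s$ span $\mathbb C^J\otimes(\mathbb C^K/W_i)$. So $T$ contains $\varepsilon_i\otimes\mathbb C^J\otimes\mathbb C^K$ for every $i$.

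Suppose now that $I\nmid R$. By (1.2), $e\ge I$ and $f\ge J$. In fact $e>I$, because $I\nmid e$. Also $J>I$, because $R(2I-1)=I^2K$ would imply $I\mid R$. Therefore

$$
\frac Rf=\frac I{J-1}\le1,\qquad \frac Re<\frac RI=K-\frac eI<K-1 .
$$

Finally, $IJK\le R(I+J)$, so (4.2) holds. If $H$ were nonzero for general $(x,A,B)$, Proposition 4.6 would give $\dim H=\chi=0$, a contradiction. Hence $H=0$. ∎

The next proof is an elementary form of a classical argument on the exceptional divisors of a birational morphism.

**Proposition 4.8.** *If $2\le I\le J<R$ and $\chi=0$, then generically the number of solutions is finite and at least two.*

*Proof.* By Lemma 4.7, the map $\Psi:(A,B,C)\mapsto(\mathcal X,C)$ is dominant. The variety of tuples $(M_1,\dots,M_R,C)$ with $\operatorname{rank}M_r\le1$ is irreducible and has the same dimension as the target of $\Psi$. So the number of solutions is generically finite.

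Call an irreducible polynomial $P(A,B,C)$ *critical* if $T\ne\mathbb C^{I\times J\times K}$ at all of its zeros. We identify proportional polynomials. Let $\Delta$ be the determinant of the square matrix with columns

$$
a_r\otimes\varepsilon_j\otimes c_r\ \ (1\le j\le J),\qquad \varepsilon_i\otimes b_r\otimes c_r\ \ (2\le i\le I),\qquad 1\le r\le R.
$$

These columns lie in $T$, and they span it when all entries $a_{1r}$ are nonzero. So $\Delta\not\equiv0$, and every critical polynomial divides $\Delta$. In particular, there are finitely many critical polynomials, and each is homogeneous in each column.

The connected group $GL_I\times GL_J$ permutes the critical polynomials, so it fixes each of them up to scale. Each is therefore invariant under $SL_I\times SL_J$. Permutations of the index $r$ also permute the critical polynomials.

The polynomial $\Delta$ has degree $J$ in $a_1$ and degree $I-1$ in $b_1$. It is divisible by $a_{11}$, since the columns with $r=1$ are dependent when $a_{11}=0$. The factor $a_{11}$ is not $SL_I$-invariant, so it is not critical. Thus

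$$
\text{at most } J-1 \text{ critical polynomials involve } a_1, \text{ and at most } I-1 \text{ involve } b_1. \tag{4.13}
$$

Suppose that a critical $P$ involves exactly $m\ge1$ columns of $A$. Then $m\ge2$, because $SL_I$ is transitive on nonzero vectors. If $m<R$, permuting the indices gives at least $\binom{R-1}{m-1}\ge R-1\ge J$ critical polynomials that involve $a_1$, contrary to (4.13). So $P$ involves all columns of $A$ or none. The same holds for $B$. By (4.13), a critical polynomial that involves $A$ or $B$ has fewer than $R$ images under permutations.

Define the *weight* of $P$ as the vector $(\deg_{a_r}P-\deg_{b_r}P)_{r=1}^R$. A vector whose entries are not all equal has at least $R$ images under permutations. Hence the weight of every critical polynomial is a multiple of $(1,\dots,1)$.

Now suppose that the solution is generically unique. The ratios $a_{i1}/a_{11}$ are then constant on general fibers of $\Psi$, so they are rational functions of $(\mathcal X,C)$. Clearing denominators gives a vector $Q$ of polynomials in $(\mathcal X,C)$, without common factor, such that $Q\circ\Psi$ is proportional to $a_1$. The entries of $a_1$ are coprime, so

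$$
Q\circ\Psi=h\,a_1
$$

for a nonzero polynomial $h$. The left side is invariant under $(a_r,b_r)\mapsto(\lambda_ra_r,\lambda_r^{-1}b_r)$. So this scaling multiplies $h$ by $\lambda_1^{-1}$.

The zero set of $h$ is mapped by $\Psi$ into $\{Q=0\}$, which is empty or has codimension at least two. Wherever $T$ is the whole space, $\Psi$ is a submersion, and so it cannot map a hypersurface into such a set. Every irreducible factor of $h$ is therefore critical. The scaling must then multiply $h$ by a power of $\lambda_1\cdots\lambda_R$. Since $R\ge2$, this is a contradiction. ∎

### 4.4. The necessary and sufficient condition.

**Theorem 4.9.** *Consider the PD (2.1) with $2\le I\le J$ and generic complex factor matrices, and assume that $C$ is known.*

(i) *Let $J\ge R$. The PD is unique if $R\le(K-1)I+1$. Otherwise there are infinitely many solutions.*

(ii) *Let $J<R$. The number of solutions is*

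$$
\begin{cases}
\text{one} & \text{if } R(I+J-1)<IJK,\\
\text{finite and at least two} & \text{if } R(I+J-1)=IJK,\\
\text{infinite} & \text{if } R(I+J-1)>IJK.
\end{cases}
$$

*Proof.* Part (i) follows from Theorem 3.1 and Lemma 4.1. Let $J<R$. The tuples of $R$ matrices of rank at most one form an irreducible variety of dimension $R(I+J-1)$. So if $\chi<0$, every nonempty set of solutions has positive dimension. The case $\chi=0$ is Proposition 4.8.

Let $\chi>0$. If $R\le K$, then $C$ has full column rank and we are done. Assume $R>K$. Decrease $I$ and $J$ one unit at a time for as long as $\chi$ stays positive. Neither can reach one, since $\chi=J(K-R)<0$ for $I=1$, and similarly for $J=1$. By Lemma 4.2, it suffices to treat the resulting format. After exchanging the first two modes if necessary, we again have $2\le I\le J<R$. Decreasing $J$ by one lowers $\chi$ by $e$, so

$$
0<\chi\le e .
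$$

We verify (4.2). From (1.2) and $R>J\ge I$ we get $e\ge I$ and $f\ge J$. From (1.2) and $\chi\le e$ we get $(J-1)e\le R(I-1)$. Hence $\chi\le e\le R$, and $\chi\le R$ is equivalent to $K\le R/I+R/J$. It remains to show that $R/e+R/f<K$.

If $J>I$, then $If>R(J-1)\ge RI$, so $R/f<1$. Moreover, $R/e\le R/I=K-e/I\le K-1$. The inequality follows.

If $J=I$, then (1.2) gives $R/e+R/f<2I/(I-1)$. Also $IK=R+e>2I$, so $K\ge3$. This proves the inequality unless $I=2$ and $K=3$. In that case $R>K$ gives $\chi=12-3R\le0$, which is excluded.

Thus (4.2) holds. Since $\dim H\ge\chi>0$, Proposition 4.6 applies. Together with Lemma 4.4(c), it supplies the example required in Proposition 4.3. ∎

A nonzero complex polynomial vanishes only on a null set of real points. Hence (1.1) also guarantees uniqueness for almost all real factor matrices. In the equality case of (ii), the theorem counts complex solutions, and we do not decide how many of them are real.

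Table 1 compares the bounds. Its first two formats are examples from [18]. The third column is a ceiling for every theorem on generic uniqueness of the overall CPD.

**Table 1.** *Largest admissible number of terms $R$.*

| $I\times J\times K$ | Theorem 3.1 | $\lfloor IJK/(I+J+K-2)\rfloor$ | Theorem 4.9 (exact) |
|---|---|---|---|
| $3\times7\times4$ | 8 | 7 | 9 |
| $4\times6\times5$ | 8 | 9 | 13 |
| $10\times10\times10$ | 18 | 35 | 52 |
| $4\times4\times100$ | 102 | 15 | 228 |
| $100\times100\times100$ | 198 | 3355 | 5025 |

**Remark 4.10.** Genericity of $C$ cannot be replaced by the condition that every $K$ of its columns are independent. Take $I=J=8$, $K=3$, and $R=12$, so that $\chi=12$. Let $c_r=(1,t_r,t_r^2)^T$ with distinct $t_r$, and let $A,B$ be generic.

The $\mathbb C^8$-valued polynomials $u(t)$ of degree at most one with $a_r^Tu(t_r)=0$ for all $r$ form a space of dimension at least four. Evaluation at a point different from all $t_r$ is injective on this space, because $A$ has rank eight. The same holds for the corresponding polynomials $v(t)$ for $B$. The products $u(t)v(t)^T$ thus span a subspace of $H$ of dimension at least $16>\chi$. So the image of $\Phi_C$ has dimension less than $R(I+J-1)$, and there are infinitely many solutions.

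## 5. Consequences for overall CPD and for a constrained PD.

### 5.1. Generic uniqueness of one factor matrix suffices.

The overall uniqueness theorem [18, Theorem 5.1] combines two hypotheses. One identifies $C$, and the other identifies $A$ and $B$ from $C$. Generically, the second can be dropped, by whatever method $C$ has been identified.

**Theorem 5.1.** *Let $I,J,K\ge2$. If the factor matrix $C$ in (2.1) is generically unique, then the CPD (2.1) is generically unique.*

*Proof.* We may assume $I\le J$. It suffices to show that the PD with $C$ known is generically unique. Suppose that this implication fails, and take the smallest $R$ for which it does. Then $R\ge2$. Generic uniqueness of $C$ passes from $R$ terms to $R-1$ terms, as one sees by appending a general term. So the PD with $R-1$ terms and known third factor is generically unique.

If $J\ge R$, then $R>(K-1)I$ by Theorem 4.9. Choose $c\ne0$ that is not proportional to any $c_r$. There is a relation $\sum_r\lambda_ra_r\otimes c_r=u\otimes c$ with $\lambda\ne0$. Use it to eliminate one $a_r\otimes c_r$ from (2.1). The result is a representation with $R$ terms whose third factor has $c$ as a column. This contradicts the uniqueness of $C$.

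If $J<R$, then $IJK\le R(I+J-1)$ by Theorem 4.9. Consider the closure of the set of points $(\mathcal X,[c_1],\dots,[c_R])$ arising from (2.1), where $[c_r]\in\mathbb P^{K-1}$. It is irreducible. By uniqueness for $R-1$ terms, its general fiber over $(\mathbb P^{K-1})^R$ has dimension at least $(R-1)(I+J-1)$. Since $C$ is generically unique, its projection to $\mathcal X$ is generically finite. Hence

$$
(R-1)(I+J-1)+R(K-1)\le IJK. \tag{5.1}
$$

It follows that $R(K-1)\le I+J-1<2R$, so $K=2$. Substituting $K=2$ and $R\ge J+1$ in (5.1) gives $J(J-I)+1\le0$, which is false. ∎

### 5.2. PD with partial Hermitian symmetry and a known factor matrix.

Stacked covariance matrices lead to decompositions

$$
\mathcal X=\sum_{r=1}^Ra_r\otimes\bar a_r\otimes c_r\in\mathbb C^{I\times I\times K}. \tag{5.2}
$$

We combine Theorem 4.9 with the observation in [18, section 5.2] that this symmetry doubles the number of slices.

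**Theorem 5.2.** *Let $I\ge2$, and let $C\in\mathbb C^{K\times R}$ in (5.2) be known. If $R(2I-1)<2I^2K$, then the matrices $a_r\bar a_r^T$ are uniquely determined for Lebesgue almost all complex $(A,C)$. If $R(2I-1)>2I^2K$, then for almost all $(A,C)$ there are infinitely many solutions of this form.*

*Proof.* Let $X_k=\sum_rc_{kr}a_r\bar a_r^T$ be the $k$th slice. The matrices $(X_k+\bar X_k^T)/2$ and $(X_k-\bar X_k^T)/(2\mathrm i)$ are the slices of an $I\times I\times2K$ tensor. Its factors are $A$, $\bar A$, and the real matrix $D$ obtained by stacking $\operatorname{Re}C$ and $\operatorname{Im}C$.

If $R(2I-1)<2I^2K$, this format satisfies (1.1). So the PD with factors $(A,B,D)$ and $D$ known is unique outside the zero set of a nonzero polynomial. That polynomial remains nonzero after the invertible substitution $A=A_1+\mathrm iA_2$, $B=A_1-\mathrm iA_2$. It therefore vanishes only on a null set of real $(A_1,A_2,D)$, which proves the first claim.

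The tuples of nonzero matrices $a_r\bar a_r^T$ form a connected real analytic manifold of dimension $R(2I-1)$, whereas $\mathcal X$ has $2I^2K$ real coordinates. For fixed $C$, the map to $\mathcal X$ has locally constant rank outside a null set. The second claim follows from the constant rank theorem. ∎

## 6. Conclusion.

For $2\le I\le J$ and generic complex factor matrices, condition (1.1) is necessary and sufficient for uniqueness of a third-order PD with a known third factor. When neither unknown factor has full column rank, the strict parameter count is the exact bound, and no exceptional formats occur. As a consequence, generic uniqueness of one factor matrix and of the overall CPD are equivalent when all dimensions are at least two.

The proof does not provide an efficient way to compute the decomposition. We leave open whether an algebraic algorithm like those of [18] can cover the whole range (1.1).
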